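# How Many Runs Reveal a Chain Reaction? Optimal Causal Discovery from Blocking Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chain-reaction system, holding one component still silences everything downstream of it. Panayiotou and Şimşek (2026) used this effect to recover the causal tree on $N$ components from $O(N\log(N/\delta)/q)$ runs, where $q$ is the smallest activation probability and $\delta$ is the error probability. We determine the optimal number of runs, up to absolute constants. If the tree has height $h$ and up to $k$ components may be blocked per run, it is

$$\Theta\!\left(\frac{L\log N}{\log L}+\frac{L\log(N/\delta)}{\lambda}\right),\qquad L=\frac Nk+h,\qquad \lambda=\log\frac1{1-q}.$$

The formula also holds under label noise, with $\lambda$ replaced by a relative entropy. For shallow systems, the dependence on $N$ falls from $N\log N$ to $\log N$. The lower bound covers all adaptive strategies, and for reliable systems we show that adaptivity is needed to attain it.

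**Keywords:** causal discovery, blocking interventions, chain-reaction systems, minimax sample complexity

## 1 Introduction

A row of dominoes, a signaling pathway and a stack of dependent services have something in common: each part acts only after the part that triggers it has acted. An experimenter can probe such a *chain-reaction system* by disabling a part and recording what else falls silent. Every probe costs one run of the whole system, called an *episode*, so it matters how many episodes are needed.

Panayiotou and Şimşek (2026) formalized this problem for a directed tree of $N$ unreliable objects. They showed that blocking each object in turn, $q^{-1}\log(N(N-1)/\delta)$ times, recovers the tree with probability $1-\delta$. This is logarithmic per object, but the total has order $N\log(N/\delta)/q$. They gave no lower bound, and they named multiple parents, measurement noise and active discovery as directions for further work.

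One might hope to save episodes by blocking many objects together. The difficulty is *masking*: once an upstream object is blocked, blocks further down its branch have no visible effect. We show that the cost of masking, together with a limit of $k$ blocked objects per episode, is captured by the single number $L=N/k+h$, where $h$ is the height of the tree.

Two regimes appear. When objects fail often, sparse random blocking is optimal, by an argument familiar from group testing. When objects are reliable, non-adaptive designs can lose a logarithmic factor. There we compare each object with a reference object that behaves almost identically, and ask which blocks explain their few disagreements. One batch of episodes settles half of the unsettled objects, and also halves our bound on their number along every path. Settled objects are never blocked again, so the next batch suffers less masking and costs half as much.

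**Contributions.**

1. **The minimax number of episodes.** We determine it jointly in $N$, $h$, $k$, $q$, $\delta$ and the label-noise rate (Theorem 5).
2. **An optimal algorithm.** We attain this rate with a batched procedure (Algorithm 1), followed by a checking step when the system is very reliable.
3. **The value of adaptivity.** Adaptivity saves at most a constant factor when $q\le 1/2$. It can save a factor of order $\log h$ when objects are reliable (Corollary 6 and Theorem 7).
4. **Multiple parents.** For $q\le1/2$, the same rate is optimal for conjunctive cascades on directed acyclic graphs (Corollary 6).

## 2 Related Work

**Cascade models.** The closest work is Panayiotou and Şimşek (2026). We take from it the model and the plan of finding descendants and then computing a transitive reduction. Emadi (2026) also identifies trees and AND-networks from single-node interventions, but counts settings whose exact distributions are revealed, rather than episodes. With several parents per node, the observational model is a conjunctive Bayesian network (Beerenwinkel et al., 2007). Angluin et al. (2006) learn circuits by fixing internal wires while observing only the output.

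**Intervention design.** Multi-node interventions can reduce the number of experimental settings to a logarithm (Eberhardt et al., 2005). Designs of bounded size rest on separating systems (Katona, 1966; Shanmugam et al., 2015), whose size, of order $(N/k)\log N/\log(eN/k)$, reappears in our first term. Those designs randomize their targets, whereas blocking fixes them at zero and causes masking. Trees and Bayesian networks can also be learned from path queries about individual pairs (Wang and Honorio, 2016; Bello and Honorio, 2018). Xu and Zhang (2026) study adaptive discovery in linear-Gaussian models as $\delta\to0$. Our bounds are uniform in $N$ and $\delta$.

**Group testing.** Finding the ancestors of one object from its own readings is a group-testing problem. Lemmas 1 and 2 adapt the standard random design and item-by-item test from that field, where cleaning up in a later stage is also a standard idea (Aldridge et al., 2019). Used alone, this route needs order $h\log(N/h)$ tests even for one object. We go below that number by comparing different objects. One of our hard instances resembles cascaded group testing, in which a test reveals only the first defective item (Mirza et al., 2024). Our lower bounds use decision-tree counting and the change-of-measure method (Kaufmann et al., 2016).

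## 3 Problem Setup

### 3.1 Preliminaries

Let $G^\star=(V,E^\star)$ be a rooted directed tree on $V=\{1,\dots,N\}$. Write $\mathrm{Anc}(j)$ and $\mathrm{Desc}(j)$ for the strict ancestors and descendants of $j$. The *upstream set* of $j$ is $U(j)=\mathrm{Anc}(j)\cup\{j\}$, and the *height* is $\max_j|U(j)|$. Let $p(j)$ denote the parent of $j$. We give the root a virtual parent $0$, with $U(0)=\varnothing$.

Logarithms are natural unless marked otherwise. We write $\mathrm{kl}(a,b)$ for the relative entropy of $\mathrm{Bernoulli}(a)$ with respect to $\mathrm{Bernoulli}(b)$.

### 3.2 Monotone Cascade Model

Object $j$ has an exogenous variable $Z_j\in\{0,1\}$. It activates, written $X_j=1$, exactly when $Z_j=1$ and all its parents are active. Its activation probability without intervention is

$$\pi_j=\Pr\bigl(Z_i=1\text{ for all }i\in U(j)\bigr).$$

We assume $\pi_j\ge q$ for all $j$. Unless the tree is a single path, $\min_j\pi_j$ equals the parameter $q_{\min}$ of Panayiotou and Şimşek (2026). Our upper bounds allow arbitrary dependence among the $Z_j$ within an episode. Our lower bounds use independent $Z_j$.

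### 3.3 Interventions and Data Collection

In each episode the experimenter chooses $S\subseteq V$ with $|S|\le k$ and applies $\mathrm{do}(X_S=0)$. Then

$$X_j=X_j^\circ\prod_{i\in U(j)}Z_i,\qquad\text{where}\quad X_j^\circ=\mathbb 1\{S\cap U(j)=\varnothing\}. \tag{1}$$

We call $X^\circ$ the *ideal outcome*. The experimenter sees the *readings* $Y_j=X_j\oplus\xi_j$, where the $\xi_j$ are $\mathrm{Bernoulli}(\eta)$ and independent of everything else. All noise is drawn afresh in each episode, and we set $X_0^\circ=Y_0=1$. The earlier setting is $k=1$, $\eta=0$.

Define

$$d=(1-2\eta)q,\qquad \varepsilon=1-\eta-d,\qquad \gamma=\frac{d^2}{\eta+d},\qquad \lambda=\mathrm{kl}(\eta,\eta+d).$$

For $\eta=0$ these are $d=\gamma=q$, $\varepsilon=1-q$ and $\lambda=\log\frac1{1-q}$. We read $1/\infty$ as $0$. Since $\eta\le\varepsilon$, equation (1) gives

$$\Pr(Y_j=1\mid S)=\eta+(1-2\eta)\pi_jX_j^\circ,\qquad \Pr(Y_j\ne X_j^\circ\mid S)\le\varepsilon. \tag{2}$$

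We also have

$$\lambda\le\log(1/\varepsilon),\qquad \lambda\le\gamma/\varepsilon. \tag{3}$$

The first bound follows from $\lambda=\eta\log\frac{\eta}{\eta+d}+(1-\eta)\log\frac{1-\eta}{\varepsilon}$. The second bounds relative entropy by the $\chi^2$-divergence.

### 3.4 Learning Objective

A *strategy* knows $(N,h,k,q,\eta,\delta)$. It chooses each blocked set using earlier readings and private randomness, decides when to stop, and outputs a tree. It is *$\delta$-correct* if it outputs $G^\star$ with probability at least $1-\delta$ on every system with height at most $h$ and $\min_j\pi_j\ge q$.

Let $M^\star$ be the infimum, over $\delta$-correct strategies, of the worst-case expected number of episodes. Throughout,

$$3\le h\le N,\qquad 1\le k\le N,\qquad 0<q\le1,\qquad 0\le\eta<\tfrac12,\qquad 0<\delta\le\tfrac1{20}.$$

We write $L=N/k+h\in[4,2N]$ and $\ell=\log(N^5/\delta)$. All implied constants are absolute.

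## 4 Method

We begin with a random design under which descendants remain identifiable. We then give two estimators, combine them into an algorithm, and state the guarantees.

### 4.1 Identifiability from Blocking Sets

For a positive integer $m$, say that $W\subseteq V$ has *load at most $m$* if

$$|W|\le km\qquad\text{and}\qquad |W\cap U(j)|\le m\ \text{ for all }j.$$

The set $V$ has load at most $m$ whenever $m\ge L$.

Given $|W|\le km$, define the design $\mathcal D(W,m)$ as follows. Split $W$ into at most $k$ groups of size at most $m$. In every episode, each group independently contributes at most one object to $S$, choosing each of its members with probability $1/(4m)$. Thus $|S|\le k$ always.

**Lemma 1 (Descendant contrast).** *Let $W$ have load at most $m$, let $i\in W$, and let $j\ne i$. Under $\mathcal D(W,m)$, the probability $p_{ij}=\Pr(Y_j=1\mid i\in S)$ equals $\eta$ if $j\in\mathrm{Desc}(i)$, and is at least $\eta+3d/4$ otherwise.*

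*Proof.* If $i\in U(j)$, then $i\in S$ forces $X_j^\circ=0$. Otherwise, given $i\in S$, each of the at most $m$ members of $W\cap U(j)$ is blocked with probability at most $1/(4m)$. Hence $X_j^\circ=1$ with conditional probability at least $3/4$. Now apply (2). ∎

### 4.2 Estimation from a Finite Batch

Consider a batch of $M$ episodes from $\mathcal D(W,m)$, indexed by $t$. The *threshold test* declares $j$ a descendant of $i\in W$ if

$$\sum_{t=1}^M\mathbb 1\{i\in S^{(t)}\}\,\bigl(Y_j^{(t)}-\eta\bigr)<\frac{3Md}{32m}.$$

**Lemma 2 (Threshold test).** *If $W$ has load at most $m$ and $M\ge70m\ell/\gamma$, the test errs on any given pair $i\in W$, $j\neq i$ with probability at most $e^{-\ell}$.*

*Proof.* Put $\rho=1/(4m)$, $x=p_{ij}-\eta$ and $y=\max\{x,3d/4\}$. The summands are independent and lie in an interval of length $1$. Each has mean $\rho x$ and second moment $\rho(p_{ij}(1-2\eta)+\eta^2)\le\rho(\eta+y)$. By Lemma 1, an error requires a one-sided deviation of at least $M\rho y/2$. Bernstein's inequality (stated in Appendix A) bounds its probability by

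$$\exp\Bigl(-\frac{3M\rho}{28}\cdot\frac{y^2}{\eta+y}\Bigr)\le\exp\Bigl(-\frac{27}{448}M\rho\gamma\Bigr)\le e^{-\ell}.\qquad∎$$

**Behavior in the reliable regime.** Even without noise, this test gains only a constant amount of evidence from each block of $i$, because $j$ may be silenced by some other block. A reference object removes most of this background. Set

$$B=\min\{L,1/\varepsilon\},\qquad \beta=B^{-1/2},\qquad r=\lceil4\ell/\log B\rceil .$$

For $w\in V\cup\{0\}$ and $j\in V$, let

$$D(w,j)=\{t: Y_w^{(t)}=1,\ Y_j^{(t)}=0\}.$$

The following two properties can be read off the data.

- An object $i\in W$ is **anchored** if there is a $w$ such that $|D(w,i)|\le\beta M$ and $i$ is blocked in at least $2r$ episodes of $D(w,i)$.
- A pair $(i,j)$ with $i\in W$ and $j\ne i$ is **certified** if there is a $w$ such that $|D(w,j)|\le2\beta M$ and $i$ is blocked in at least $r$ episodes of $D(w,j)$.

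Blocks of an unrelated object rarely land in so small a set of episodes. This is why $r$ can be smaller than $\ell$ by a factor of order $\log B$.

**Lemma 3 (Halving).** *Suppose that $B\ge2^{32}$, that $m>L/\log B$ is even, and that $W$ has load at most $m$. Take $M=128mr$. With probability at least $1-2N^3e^{-\ell}$:*

1. *every certified pair $(i,j)$ has $j\in\mathrm{Desc}(i)$;*
2. *every edge leaving an anchored object is certified;*
3. *the set of unanchored members of $W$ has load at most $m/2$.*

The proof is in Appendix A.1.

### 4.3 Reconstruction Algorithm

The algorithm collects a relation $R$ that contains every edge and only ancestor–descendant pairs. Such a relation has the same transitive closure as $G^\star$, so its transitive reduction is $G^\star$ (Aho et al., 1972).

> **Algorithm 1: Reconstruction by halving**
>
> 1. Set $W=V$ and $R=\varnothing$. Let $m$ be the least power of two with $m\ge L$.
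> 2. If $B\ge2^{32}$, repeat the following while $m>L/\log B$:
>    - Run $128mr$ episodes from $\mathcal D(W,m)$.
>    - Add the certified pairs to $R$.
>    - Remove the anchored objects from $W$, and halve $m$.
> 3. Run $\lceil70m\ell/\gamma\rceil$ episodes from $\mathcal D(W,m)$. Add to $R$ the pairs declared by the threshold test.
> 4. Return the transitive reduction of $R$.

If $|W|>km$ at the start of a batch, or if Step 4 does not yield a tree of height at most $h$, the algorithm returns a fixed star.

### 4.4 Theoretical Guarantees

**Theorem 4 (Fixed budget).** *Algorithm 1 is $\delta$-correct. It uses $O(\log\log L)$ batches and never more than*

$$O\!\left(\frac{L\log(N/\delta)}{\min\{\lambda,\log L\}}\right)$$

*episodes.*

*Proof.* Step 2 makes $O(\log\log L)$ passes, and fewer than $N$. Apply Lemma 3 to each pass, conditionally on the earlier ones, and Lemma 2 to Step 3. The total failure probability is at most $2N^4e^{-\ell}\le\delta$.

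Outside the failure event, $W$ always has load at most $m$, and $R$ contains only ancestor–descendant pairs. Each object is either anchored in some pass or still belongs to $W$ in Step 3. In both cases its outgoing edges enter $R$. The output is therefore $G^\star$.

For the budget, note that $\varepsilon\le2^{-32}$ implies $\gamma\ge(1-2\varepsilon)^2\ge1/2$.

Suppose $B\ge2^{32}$. Since $\ell\ge\log B$, we have $r\le5\ell/\log B$. The values of $m$ sum to at most $4L$, so Step 2 costs $O(L\ell/\log B)$. So does Step 3, where $m\le L/\log B$. By (3), $\log B\ge\min\{\lambda,\log L\}$.

Suppose $B<2^{32}$, so that the cost is $O(L\ell/\gamma)$. If $\varepsilon>2^{-32}$, then $1/\gamma=O(1/\lambda)$ by (3). Otherwise $L<2^{32}$ and $\gamma\ge1/2$, so $1/\gamma=O(1/\log L)$. ∎

For very reliable systems, a checking step lowers the cost of high confidence further. The resulting rate cannot be improved.

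**Theorem 5 (Minimax sample complexity).** *For all parameters in the ranges of Section 3.4,*

$$\boxed{\,M^\star=\Theta\!\left(\frac{L\log N}{\log L}+\frac{L\log(N/\delta)}{\lambda}\right),\qquad L=\frac Nk+h.\,}$$

Appendix A.2 proves the upper bound, and Appendix B proves the lower bound. The first term is the cost of locating parents, which remains even without noise. The second is the cost of telling a blocked object from one that failed or was misread.

**Corollary 6 (Unreliable objects and multiple parents).** *Let $G^\star$ be any directed acyclic graph with $|U(j)|\le h$ and $\pi_j\ge q$ for all $j$. One non-adaptive batch of $O(L\log(N/\delta)/\gamma)$ episodes recovers its transitive reduction with probability at least $1-\delta$. If $q\le1/2$, this order is optimal among all adaptive strategies, even for trees.*

*Proof.* Equation (1) and Lemmas 1 and 2 do not use the tree structure. Apply them with $W=V$ and $m=\lceil L\rceil$. If $q\le1/2$, then $\varepsilon\ge1/2$, so $\lambda\le2\gamma$ by (3). Theorem 5 now gives the lower bound. ∎

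By (1), the data depend on the graph only through its ancestor relation. The transitive reduction is thus all that blocking can identify.

**Theorem 7 (Adaptivity gap).** *Let $h\le N-4$, $q=1$ and $\eta=0$. A $\delta$-correct strategy that chooses all $M$ blocked sets in advance, possibly at random, has*

$$M\ge\log_2\binom N{h-2}-\log_2(4h).$$

The proof is in Appendix C.1. For $N/k\le h\le\sqrt N$ and fixed $\delta$, the best non-adaptive design therefore uses $\Theta(h\log N)$ episodes, while $M^\star=\Theta(h\log N/\log h)$.

## 5 Comparison with the Earlier Guarantee

The table gives orders of growth for the total number of episodes. It takes $\delta=1/20$, and $\eta=0$ except in the last row.

| Regime | Bound stated by Panayiotou and Şimşek (2026) | Optimal (Theorem 5) |
|---|---|---|
| $k=1$, $q\le 1/2$ | $N\log N/q$ | $N\log N/q$ |
| $h=O(1)$, $k=N$, $q\le1/2$ | $N\log N/q$ | $\log N/q$ |
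| $h\asymp\log N$, $k\ge N/\log N$, $q\le1/2$ | $N\log N/q$ | $\log^2N/q$ |
| $h\asymp k\asymp\sqrt N$, $q=1/2$ | $N\log N$ | $\sqrt N\log N$ |
| $h\asymp k\asymp\sqrt N$, $q\ge1-N^{-1/10}$ | $N\log N$ | $\sqrt N$ |
| $\eta=0.1$, $q\le1/2$ | not covered | $L\log N/q^2$ |

**Key takeaways.** For $k=1$ and $\eta=0$, our upper bound is implicit in the earlier proof, and the new content is that no adaptive strategy improves its order. Any gain in the worst-case order must therefore come from blocking sets. Up to a logarithmic factor, that gain is proportional to $k$ until $k$ reaches $N/h$, after which masking prevents further savings.

## 6 Discussion and Limitations

**Prior knowledge.** The height need not be given. Appendix C.2 shows that, with probability at least $1-2\delta$, a preliminary search followed by Algorithm 1 recovers the tree within the budget of Theorem 4, evaluated at the true height. We do assume that $q$ and $\eta$ are known.

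**Constants.** Our results are theoretical, and we have not optimized constants. The threshold $2^{32}$ makes the halving step an asymptotic device. At practical sizes, Algorithm 1 reduces to the threshold test.

**Worst-case systems.** The hard instances contain objects that never fail. Spontaneous failures act as free blocks, so a particular system can be much easier than the minimax rate suggests. We do not determine the optimal rate for each individual system.

**Structural assumptions.** Corollary 6 treats objects that need all their parents. It does not cover objects that any one of several parents can trigger, and we do not claim that it is sharp as $q\to1$.

## Appendix A. Proofs of the Upper Bounds

We use the following standard tail bounds. If $H$ is a sum of $n$ independent indicators with mean $\mu$, and $a>0$, then

- $\Pr(H\ge a)\le(e\mu/a)^a$ for integer $a$;
- $\Pr(H\ge a)\le e^{-a/6}$ for $a\ge2\mu$;
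- $\Pr(H\le\mu/4)\le e^{-9\mu/32}$;
- $\Pr(H\le\mu-an)\le e^{-2a^2n}$.

Bernstein's inequality concerns independent summands, each within $b$ of its mean, with total variance at most $v$. It bounds the probability of a one-sided deviation of at least $a$ by $\exp(-a^2/(2v+2ba/3))$.

### A.1 Proof of Lemma 3 (Halving)

Since $m>B/\log B$ and $B\ge2^{32}$, we have

$$\frac1m\le\beta,\qquad \beta mr\ge\ell,\qquad \eta\le\varepsilon\le\beta^2,\qquad (256\beta)^r\le B^{-r/4}\le e^{-\ell}. \tag{4}$$

We need one property of the design. Let $i\in W$ and $F\subseteq V\setminus\{i\}$. Condition on all noise variables, and on $S\cap F$ in every episode. The events $\{i\in S^{(t)}\}$ remain independent across $t$. The conditional probability of such an event is $0$ if $S^{(t)}\cap F$ meets the group of $i$. Otherwise it is

$$\frac1{4m-f}\in\Bigl[\frac1{4m},\frac1{3m}\Bigr], \tag{5}$$

where $f<m$ is the number of members of that group in $F$.

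We establish five families of statements. Each individual statement fails with probability at most $e^{-\ell}$.

**(a) For each $j$, $|D(p(j),j)|\le\beta M$.**

If $j$ is not blocked, then $X_j^\circ=X_{p(j)}^\circ$. By (2), an episode therefore belongs to $D(p(j),j)$ with probability at most $1/(4m)+2\varepsilon\le\beta/2$. The failure probability is at most $e^{-\beta M/6}\le e^{-\ell}$.

**(b) For each $j$ and $i\in W\cap U(j)$, fewer than $r$ episodes have $i\in S$ and $Y_j=1$.**

The number of such episodes is binomial with mean $M\eta/(4m)=32r\eta$. The failure probability is at most $(32e\eta)^r\le(256\beta)^r$.

**(c) For each $w,j$ and $i\in W\setminus(U(w)\cup U(j))$, the reference $w$ does not certify $(i,j)$.**

Condition as in (5), with $F=U(w)\cup U(j)$. This determines $D(w,j)$. If its size exceeds $2\beta M$, there is nothing to prove. Otherwise the number of its episodes that block $i$ has conditional mean at most $2\beta M/(3m)=256\beta r/3$. It reaches $r$ with probability at most $(256e\beta/3)^r\le(256\beta)^r$.

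For the last two families, order $W$ so that ancestors come first. Call an episode *open for $i$* if $Y_{p(i)}=1$, $\xi_i=0$, and no earlier member of the group of $i$ is blocked.

**(d) Each $i\in W$ has at least $M/4$ open episodes.**

The load assumption gives $\Pr(X^\circ_{p(i)}=0)\le1/4$. An episode is thus open with probability at least $1-\frac14-\varepsilon-\eta-\frac14\ge0.49$. The failure probability is at most $e^{-M/10}\le e^{-\ell}$.

Call $i\in W$ *unlucky* if it has at least $M/4$ open episodes but is blocked in fewer than $2r$ of them.

**(e) The set $W$ contains at most $km/2$ unlucky objects, and each $W\cap U(j)$ contains at most $m/2$.**

Condition on all noise variables and on the blocks of all members of $W$ that precede $i$. This determines which episodes are open for $i$, and which earlier objects are unlucky. If at least $M/4$ episodes are open, (5) shows that the number of them that block $i$ has conditional mean at least $M/(16m)=8r$. Hence $i$ is unlucky with conditional probability at most $e^{-2r}$.

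By successive conditioning, any $a$ specified objects are all unlucky with probability at most $e^{-2ra}$. Now take $n\in\{m,km\}$ and a fixed subset of $W$ of size at most $n$. It contains more than $n/2$ unlucky objects with probability at most

$$2^ne^{-rn}\le e^{-rn/4}\le e^{-\ell}.$$

**Conclusion.** There are at most $N^3+N^2+3N+1\le2N^3$ statements. Assume that they all hold.

For claim 1, suppose that $w$ certifies $(i,j)$ and $i\notin U(j)$. By (c), $i\in U(w)$. But at least $r$ episodes have $i\in S$ and $Y_w=1$, which contradicts (b).

For claim 2, let $w$ anchor $i$ and let $j$ be a child of $i$. We have $D(w,j)\subseteq D(w,i)\cup D(i,j)$, so $|D(w,j)|\le2\beta M$ by (a). At least $2r$ episodes of $D(w,i)$ block $i$. By (b), fewer than $r$ of these have $Y_j=1$, and the rest lie in $D(w,j)$. Thus $w$ certifies $(i,j)$.

For claim 3, suppose that $i\in W$ is not unlucky. By (d), it is blocked in at least $2r$ open episodes. Each of these lies in $D(p(i),i)$, so $p(i)$ anchors $i$ by (a). Every unanchored object is therefore unlucky, and (e) gives the load bound. ∎

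### A.2 Proof of Theorem 5 (Upper bound)

If $\lambda<16\log L$, Theorem 4 gives the bound. Assume from now on that $\lambda\ge16\log L$. We construct a check for a candidate tree $\hat G$ of height at most $h$, with parents $\hat p(j)$ and upstream sets $\hat U(j)$.

**Colorings.** Take $K=17\lceil L\rceil$ colors. Color $\hat G$ from the root downward, giving each object a uniformly random color not used by its ancestors. For a coloring $c$, define the *signature* $\sigma(j)=c(\hat U(j))$, a set of colors, and put $\sigma(0)=\varnothing$. By construction,

$$\sigma(\hat p(j))=\sigma(j)\setminus\{c(j)\}. \tag{6}$$

Two distinct elements $i,j$ of $V\cup\{0\}$ have equal signatures with probability at most $1/(16L)$. Indeed, equality requires $|\hat U(i)|=|\hat U(j)|$. In that case, condition on the colors of $\hat U(i)\cap\hat U(j)$. The two remaining branches each have $s\ge1$ objects. They receive independent uniform $s$-subsets of the $n\ge16L+s$ remaining colors, and $\binom ns\ge16L$.

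Draw

$$T=\Bigl\lceil\frac{12\log N}{\log L}+\frac{16\log(4N/\delta)}{\lambda}\Bigr\rceil$$

independent colorings. A given pair has equal signatures in at least $T/4$ of them with probability at most $2^T(16L)^{-T/4}\le N^{-3}$. There are at most $N^2$ pairs, so with probability at least $2/3$ no pair does. Redraw the family until this holds, which costs no episodes.

**The check.** For each coloring, split every color class into as few sets of size at most $k$ as possible, and block each set once. This takes at most $K+N/k\le23L$ episodes per coloring.

The *observed signature* of $j$ is the set of colors for which some episode had $Y_j=0$. Accept $\hat G$ if, for every $j\in V$, the observed signature differs from $\sigma(j)$ in fewer than $T/8$ colorings.

**Correctness of the check.** Call a coloring *spoiled for $j$* if $Y_j\ne X_j^\circ$ in one of its episodes. If it is not spoiled, the observed signature is $c(U(j))$, the set of colors on the true upstream set.

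By (2) and (3), colorings are spoiled for $j$ independently, each with probability at most $23Le^{-\lambda}$. Since $2^8\cdot23L\le L^8$ for $L\ge4$, at least $T/8$ of them are spoiled with probability at most

$$2^T(23Le^{-\lambda})^{T/8}\le(L^8e^{-\lambda})^{T/8}\le e^{-\lambda T/16}\le\frac{\delta}{4N}.$$

So, with probability at least $1-\delta/4$, every object has fewer than $T/8$ spoiled colorings. We show that on this event the check accepts exactly when $\hat G=G^\star$.

A correct candidate is clearly accepted. Suppose that an accepted candidate has $\hat p(j)\ne p(j)$ for some $j$, and write $i=p(j)$. Discard the colorings of the following four kinds:

- those spoiled for $i$ or $j$;
- those in which the observed signature of $i$ or $j$ differs from its signature;
- those with $\sigma(i)=\sigma(j)$;
- those with $\sigma(i)=\sigma(\hat p(j))$.

Each kind has fewer than $T/4$ members, so some coloring remains. (If $i=0$, only $j$ contributes to the first two kinds.) In that coloring,

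$$\sigma(j)=c(U(j))=c(U(i))\cup\{c(j)\}=\sigma(i)\cup\{c(j)\}.$$

Hence $\sigma(i)$ is either $\sigma(j)$ or $\sigma(j)\setminus\{c(j)\}$. By (6), both possibilities were discarded, a contradiction.

**The strategy.** Run Algorithm 1 with error parameter $1/20$, check its output, and repeat independently until a candidate is accepted. Each attempt ends the procedure with probability at least $1/2$, and accepts a wrong tree with probability at most $\delta/4$. The expected number of attempts is thus at most $2$, and the error probability is at most $\delta/2$. By Theorem 4, an attempt costs $O(L\log N/\log L)+23LT$ episodes. This has the required order, because $\log N/\log L\ge1/2$ absorbs the rounding in $T$. ∎

## Appendix B. Proof of Theorem 5 (Lower bound)

Fix a $\delta$-correct strategy whose expected number of episodes is at most $\bar M<\infty$ on every admissible system. We bound $\bar M$ below by a constant multiple of each term in the theorem.

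### B.1 A family of gates and probes

Let $n_0=\lfloor(N-1)/2\rfloor\ge N/4$. Below a fixed root, place $g$ objects called *gates*.

- If $N/k\ge h$, take $g=n_0$ children of the root, and set $\kappa=k$.
- If $N/k<h$, take a path of $g=\min\{h-2,n_0\}$ gates, and set $\kappa=1$.

A gate is *exposed* in an episode if it is blocked and none of its ancestors is. In both cases at most $\kappa$ gates are exposed per episode, and

$$g/\kappa\ge L/8. \tag{7}$$

Assign to each gate $s=\lfloor(N-1-g)/g\rfloor\ge1$ leaves, called *probes*. There are $n=gs\ge(N-1)/4\ge N/6$ probes in total. Each probe is a child either of its gate or of its gate's parent. Any remaining objects are children of the root.

All these trees have height at most $h$. The attachment of a probe affects only its own ideal outcome, and only when its gate is exposed and the probe is unblocked. Call such an episode *informative* for the probe.

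### B.2 The cost of noise

Assume $\lambda<\infty$. Give the probes independent $Z_j\sim\mathrm{Bernoulli}(q)$, and set $Z_j\equiv1$ for all other objects. Let $J$, the set of probes attached to their gates, be a uniformly random subset of the probes.

In an informative episode, $Y_j$ is $\mathrm{Bernoulli}(\eta)$ if $j\in J$, and $\mathrm{Bernoulli}(\eta+d)$ otherwise. Let $t_j$ be the number of informative episodes for $j$ up to the stopping time. Let $\Lambda_j$ be the log-likelihood ratio of these readings for $j\in J$ against $j\notin J$. It can equal $-\infty$ when $\eta=0$.

The likelihood of the transcript factorizes over probes, so the attachments are independent under the posterior. The most probable tree has posterior probability

$$\prod_j\bigl(1+e^{-|\Lambda_j|}\bigr)^{-1}\le\frac1{1+Q},\qquad\text{where}\quad Q=\sum_je^{-|\Lambda_j|}.$$

Consequently,

$$\delta\ge\mathbb E\Bigl[\frac Q{1+Q}\Bigr]. \tag{8}$$

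Now fix $J$ and a probe $j\in J$, and write $\mathbb E_J$ for expectation under this tree. The variable $\Lambda_j$ is the log-likelihood ratio of the whole transcript under $J$ against $J\setminus\{j\}$. This has three consequences:

- $\mathbb E_Je^{-\Lambda_j}\le1$.
- $\mathbb E_J\Lambda_j=\lambda\,\mathbb E_Jt_j$, by Wald's identity.
- $\mathbb E_J\Lambda_j\ge\mathrm{kl}(0.95,0.05)>1$, by data processing applied to the event that the output is the tree given by $J$.

Since $|x|\le x+e^{-x}$ for all real $x$, we obtain $\mathbb E_J|\Lambda_j|\le2\lambda\,\mathbb E_Jt_j$. Each episode is informative for at most $s\kappa$ probes, so

$$\mathbb E\sum_{j\in J}|\Lambda_j|\le2\lambda s\kappa\bar M.$$

We have $|J|\ge n/2$ with probability at least $1/2$. By Markov's inequality, $\sum_{j\in J}|\Lambda_j|\le8\lambda s\kappa\bar M$ with probability at least $3/4$. Both hold with probability at least $1/4$, and Jensen's inequality then gives

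$$Q\ge x:=\frac n2\exp\Bigl(-\frac{16\lambda\kappa\bar M}{g}\Bigr).$$

By (8), $x/(1+x)\le4\delta\le1/5$, so $x\le5\delta$. Rearranging and using (7),

$$\bar M\ge\frac{L}{128\lambda}\log\frac n{10\delta}\ge\frac{L}{896\lambda}\log\frac N\delta .$$

The last step holds because $y=n/(10\delta)\ge2$ and $N/\delta\le60y\le y^7$.

### B.3 The cost of locating parents

From here on, take $Z_j\equiv1$ for all $j$, which is admissible for every $q$.

**Lemma 8 (Counting).** *Consider a family of $A\ge2$ trees of height at most $h$. Suppose that each blocked set of size at most $k$ produces at most $b$ different ideal outcomes across the family, where $b\ge2$. Then $\bar M\ge\log A/(9\log b)$.*

*Proof.* On a uniformly random member of the family, the strategy stops within $4\bar M$ episodes and is correct with probability at least $1-\frac14-\frac1{20}=0.7$. Fix values of its private randomness and of all label flips for which this remains true. The strategy is now a decision tree with branching at most $b$, so it has at most $b^{4\bar M}$ leaves of depth at most $4\bar M$. Hence $b^{4\bar M}\ge0.7A\ge A^{4/9}$. ∎

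We distinguish three cases. In the last two, $N\ge16$ because $L\ge4$.

**Case 1: $L>\sqrt N$.** Use the family of Section B.1, varying just one probe per gate. Then $A=2^g$ and $b=2^\kappa$. By (7),

$$\bar M\ge\frac L{72}\ge\frac{L\log N}{144\log L}.$$

**Case 2: $L\le\sqrt N$ and $N/k\ge h$.** Give the root $n_0$ fixed children, and attach $n_0$ fixed leaves to them by an unknown bijection. A leftover object, if any, is a child of the root. Then $\log A=\log n_0!\ge\frac{n_0}2\log n_0\ge\frac N{16}\log N$.

Given $S$, the ideal outcome is determined by the set of at most $k$ leaves whose matched parents lie in $S$. Since $k\le N/3\le n_0$, there are at most $(en_0/k)^k\le L^{2k}$ possibilities. Therefore

$$\bar M\ge\frac{N\log N}{288\,k\log L}\ge\frac{L\log N}{576\log L}.$$

**Case 3: $L\le\sqrt N$ and $N/k<h$.** Divide the non-root objects into $h-1$ fixed layers, each of size at least $\lfloor(N-1)/(h-1)\rfloor\ge\sqrt N$. The first layer consists of children of the root. For $1\le a\le h-2$, one unknown member of layer $a$ is the parent of all of layer $a+1$. Then $A\ge N^{(h-2)/2}$.

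Given $S$, the ideal outcome is determined by the first layer, if any, whose distinguished member is blocked. We may thus take $b=h-1\le L$, which gives

$$\bar M\ge\frac{(h-2)\log N}{18\log L}\ge\frac{L\log N}{108\log L}.$$

Together with Section B.2, this proves the lower bound. ∎

## Appendix C. Additional Proofs

### C.1 Proof of Theorem 7 (Adaptivity gap)

Put $s=h-2$, $n=N-s\ge6$ and $b=\lfloor n/3\rfloor$. Choose a uniformly random $s$-subset $F\subseteq V$ and arrange it as a path in index order. Assign the other objects uniformly at random to the following positions:

- $b$ *carriers*, which are children of the last object of the path;
- one child for each carrier;
- $n-2b$ *stubs*, which are childless children of the last object of the path.

The resulting tree has height $h$. Fix the strategy's randomness, and hence its $M$ blocked sets.

Call an object *masked* if every episode that blocks it also blocks a member of $F$. The set of masked objects contains $F$. It is determined by which episodes meet $F$, so it takes at most $2^M$ values. Each value of size at most $s+1$ arises from at most $s+1$ choices of $F$.

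Suppose that $2^M(s+1)\le\frac14\binom Ns$. With probability at least $3/4$, at least two objects outside $F$ are then masked. Given $F$, the first two of them are a carrier and a stub, in some order, with probability

$$2\cdot\frac bn\cdot\frac{n-2b}{n-1}\ge\frac16.$$

Exchanging these two objects is a probability-preserving involution that changes the tree. It changes no outcome: when $F$ is hit, everything outside $F$ is inactive, and otherwise neither object is blocked. The error probability is therefore at least $\frac34\cdot\frac16\cdot\frac12>\frac1{20}$.

This holds for every value of the strategy's randomness, which contradicts $\delta$-correctness. Hence $2^M(h-1)>\frac14\binom N{h-2}$. ∎

### C.2 Unknown height

Let $h^\star$ be the true height and $L^\star=N/k+h^\star$. Try $m=\lceil N/k\rceil$, then twice this value, and so on. At each value, run $n=\lceil44\ell/\gamma\rceil$ pairs of episodes. In each pair, one episode comes from $\mathcal D(V,m)$ and has readings $Y$. The other is unblocked and has readings $Y'$. Stop if $m\ge N$, or if for every $j$ the sum over the pairs of

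$$(Y_j-\eta)-\tfrac12(Y'_j-\eta)$$

is positive.

Put $x_j=(1-2\eta)\pi_j\ge d$, and let $a_j=\Pr(X_j^\circ=1)$ under $\mathcal D(V,m)$. Each summand has mean $x_j(a_j-\frac12)$ and variance at most $\frac54(\eta+x_j)$, and lies within $3/2$ of its mean. If $|a_j-\frac12|\ge\frac14$, Bernstein's inequality shows that the sum has the sign of its mean except with probability $e^{-n\gamma/44}\le e^{-\ell}$.

Because the groups are independent,

$$1-\frac{|U(j)|}{4m}\le a_j\le\exp\Bigl(-\frac{|U(j)|}{4m}\Bigr).$$

Thus every $a_j$ is at least $3/4$ when $m\ge h^\star$, and some $a_j$ is below $1/4$ when $m<h^\star/8$. A union bound shows that, except with probability $2Ne^{-\ell}\le\delta$, the search stops with $h^\star/8\le m\le2L^\star$. We then run Algorithm 1 with $h=\min\{8m,N\}\ge h^\star$, for which $L^\star\le L\le17L^\star$.

On the same event, the search costs $O(\ell\log L^\star/\gamma)$ episodes. If $\varepsilon\ge1/8$, then $1/\gamma\le8/\lambda$ by (3). Otherwise $\gamma\ge9/16$, and $\log L^\star=O(L^\star/\log L^\star)$. In both cases the cost is within the order of the budget in Theorem 4. ∎
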